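\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\gopt}{\gamma^{\mathrm{opt}}_s}
\newcommand{\e}[1]{\mathrm{e}^{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimality gaps in asymptotic dimensioning:\\ a short proof under negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Quality-and-Efficiency-Driven (QED) regime, a system with $s$ servers can be dimensioned by maximizing a truncated expansion of its revenue rate. Sanders, Borst, Janssen and van Leeuwaarden bounded the resulting gaps in the optimizer and in the scaled revenue by $O(s^{-(j+1)/2})$, where $j$ is the order of truncation. We read off both bounds from one linear inequality for the marginal revenue, which also improves the revenue gap to $O(s^{-(j+1)})$. Like the original proof, ours assumes a uniform expansion of the marginal revenue, coefficients with bounded second derivatives, and a leading coefficient with a continuous, negative second derivative. An explicit system shows that our exponents are best possible, and that strict concavity alone does not suffice for the bound on the optimizer.
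\end{abstract}

\section{Introduction}

Square-root staffing couples the load $\lambda$ of a service system to its number of servers $s$ through $\lambda = s - \gamma\sqrt{s}$. As $s$ grows with $\gamma$ fixed, the system enters the Quality-and-Efficiency-Driven (QED) regime of Halfin and Whitt \cite{HW}, where suitably scaled performance measures have tractable limits. Optimizing such a limit in place of the exact objective is the \emph{asymptotic dimensioning} method of Borst et al.\ \cite{BMR}. Its accuracy is measured by two \emph{optimality gaps}: the distance between the approximate and the exact optimizer, and the revenue that is lost by using the former.

Janssen et al.\ \cite{JLZ} estimated such gaps for the $M/M/s$ queue, and Zhang et al.\ \cite{ZLZ} did so for the $M/M/s+M$ queue. Randhawa \cite{Ran} showed that the loss can be of smaller order than the error in the objective function, and observed that it is $O(1/\sqrt{\lambda})$ for the $M/M/s$ queue with linear costs. Mathijsen and Zwart \cite[Proposition 4]{MZ} found a similar gain for a L\'evy queue with a finite horizon.

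Sanders et al.\ \cite[Theorem 1]{SBJL} treated general revenue structures and expansions of any order $j$, and bounded both gaps by $O(s^{-(j+1)/2})$, with revenue measured on its natural scale. Theirs is the only proof of that theorem that we know of in the literature. It first examines the endpoints of the feasible interval to show that the truncated objective has a unique interior maximizer. It then bounds the revenue gap by expanding the revenue to order $j+1$. A separate argument, which expands the derivative and controls an $s$-dependent curvature constant, bounds the distance between the optimizers.

Another route is offered by perturbation theory. Optimizers are Lipschitz stable when the objective satisfies a quadratic growth condition and the perturbation is Lipschitz continuous; see Bonnans and Shapiro \cite[Proposition 4.32]{BS}, and Spokoiny \cite{Spo} for recent refinements in the smooth case. On this route one establishes quadratic growth by a second-order Taylor expansion, bounds the increments of the remainder, and then compares objective values.

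In this paper we work with the marginal revenue only. Between the two optimizers it lies below a decreasing straight line. The zero of that line bounds one gap, and its height then bounds the other. This requires no endpoint analysis, no growth condition, and no expansion of the revenue itself. Under the uniformity, smoothness and curvature assumptions used in the proof in \cite{SBJL}, we obtain the theorem of \cite{SBJL} with the exponent in the revenue gap doubled (Theorem~\ref{thm:gaps}).

We claim no new stability principle. Applying the mean value theorem to the derivative of the truncated objective is a step in \cite{SBJL}, and one-sided optimality conditions are standard in perturbation theory. That a first-order error causes a second-order loss is familiar from Harberger's triangles \cite{Har} and from Akerlof and Yellen \cite{AY}. Our contribution is to reduce the whole theorem to one inequality, and to settle which curvature assumption it needs. The assumptions listed in \cite{SBJL} ask for strict concavity of the limiting objective, whereas the proof there uses a negative second derivative. We show that, with the other assumptions in force, strict concavity suffices for the original revenue bound, and that negative curvature at the limiting optimizer suffices for everything (Corollary~\ref{cor:concave}). Without that curvature the bound on the optimizer can fail (Theorem~\ref{thm:example}).

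\section{Model description}

\subsection{Admission control and revenues}

We adopt the model of \cite{SBJL}. There are $s$ servers, arrivals are Poisson with rate $\lambda$, and service times are exponential with unit mean. An arrival that sees $k \geq s$ customers is admitted with probability $p_s(k-s)$. When it exists, the stationary distribution $\pi_s$ of the number of customers is determined by
\begin{equation}
\pi_s(k+1) = \pi_s(k) \cdot
\begin{cases}
\lambda/(k+1), & k < s, \\
\lambda\, p_s(k-s)/s, & k \geq s.
\end{cases}
\label{eqn:balance}
\end{equation}
State $k$ earns revenue at rate $r_s(k)$, so that the long-run revenue rate equals $R_s = \sum_{k \geq 0} r_s(k)\pi_s(k)$.

\subsection{QED scaling and expansions}

The systems considered in \cite{SBJL} are scaled as follows.
\begin{enumerate}
\item[(i)] The load is $\lambda = s - \gamma\sqrt{s}$, which makes $R_s$ a function of $\gamma$.
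\item[(ii)] If $(n+1)/\sqrt{s} \to z$, then $p_s(0)\cdots p_s(n) \to f(z)$. The profile $f$ is continuous and nonincreasing, or else the indicator of an interval $[0,\eta]$.
\item[(iii)] If $(k-s)/\sqrt{s} \to z$, then $(r_s(k)-n_s)/q_s \to r(z)$. Here $r$ is continuous, and $n_s$ and $q_s > 0$ do not depend on $\gamma$.
\end{enumerate}
A QED expansion of order $j$ takes the form
\begin{equation}
\frac{R_s(\gamma)-n_s}{q_s} = P_s(\gamma) + O\bigl(s^{-(j+1)/2}\bigr),
\qquad
P_s(\gamma) = \sum_{i=0}^{j} \frac{R_i(\gamma)}{s^{i/2}},
\label{eqn:expansion}
\end{equation}
with coefficients $R_0, R_1, \ldots$ that do not depend on $s$. The theorem in \cite{SBJL} takes the existence of such expansions, for $R_s$ and for $R_s'$, as a hypothesis. We need this hypothesis for $R_s'$ only.

\section{Revenue maximization}

Fix an integer $j \geq 0$ and a compact interval $\Gamma = [\gamma_l,\gamma_r]$ on which $R_s$ is defined. Let
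\begin{equation}
\gopt \in \arg\max_{\gamma \in \Gamma} R_s(\gamma),
\qquad
\gamma_{j,s} \in \arg\max_{\gamma \in \Gamma} P_s(\gamma)
\end{equation}
be arbitrary maximizers; we do not require them to be unique or interior. We make three assumptions.
\begin{enumerate}
\item[(A)] The function $R_s$ is differentiable on $\Gamma$, and there is a constant $C_j$ such that for all sufficiently large $s$,
\begin{equation}
\Bigl| \frac{R_s'(\gamma)}{q_s} - P_s'(\gamma) \Bigr| \leq \varepsilon_s := \frac{C_j}{s^{(j+1)/2}}
\qquad \text{for all } \gamma \in \Gamma.
\label{eqn:error}
\end{equation}
\item[(B)] The coefficients $R_0,\ldots,R_j$ have bounded second derivatives on $\Gamma$, and $R_0''$ is continuous.
\item[(C)] $R_0'' < 0$ on $\Gamma$.
\end{enumerate}

All three are used in \cite[\S3]{SBJL}. Assumption (A) is the expansion of $R_s'$ assumed there. Its error term is understood to be uniform on $\Gamma$, as it is evaluated in \cite{SBJL} at points that move with $s$. Assumption (B) is listed there explicitly. Assumption (C) is the form in which strict concavity is invoked, both in the proof of \cite[Lemma 1]{SBJL} and in the last step of the proof of \cite[Theorem 1]{SBJL}. We return to it in \S\ref{sec:concave}.

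\subsection{Both optimality gaps from one inequality}

Since $s^{-(j+1)} \leq s^{-(j+1)/2}$, the following result contains both bounds of \cite[Theorem 1]{SBJL}.

\begin{theorem}
\label{thm:gaps}
Under \textup{(A)--(C)}, there are constants $K_j$, $M_j$ and $s_j$, independent of $s$, such that every $s \geq s_j$ satisfies
\begin{equation}
|\gamma_{j,s} - \gopt| \leq \frac{K_j}{s^{(j+1)/2}},
\qquad
0 \leq R_s(\gopt) - R_s(\gamma_{j,s}) \leq \frac{q_s M_j}{s^{j+1}}.
\label{eqn:gaps}
\end{equation}
\end{theorem}

\begin{proof}
By (B) and (C), $P_s''$ converges uniformly to $R_0''$, whose maximum on $\Gamma$ is negative. So there are $m > 0$ and $s_j$ such that \eqref{eqn:error} holds and $P_s'' \leq -m$ on $\Gamma$ for all $s \geq s_j$.

Write $x = \gopt$ and $y = \gamma_{j,s}$. The case $x = y$ is trivial, and by reflecting the $\gamma$-axis if necessary we may take $y < x$. Moving right from $y$ cannot increase $P_s$, and moving left from $x$ cannot increase $R_s$, so $P_s'(y) \leq 0 \leq R_s'(x)$. Therefore
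\begin{equation}
\frac{R_s'(\gamma)}{q_s} \leq \varepsilon_s + P_s'(\gamma) \leq \varepsilon_s - m(\gamma - y)
\qquad \text{for } y \leq \gamma \leq x.
\label{eqn:line}
\end{equation}
At $\gamma = x$ the left-hand side is nonnegative, whence $x - y \leq \varepsilon_s/m$. Throughout $[y,x]$ the right-hand side is at most $\varepsilon_s$, whence
\[
0 \leq R_s(x) - R_s(y) \leq q_s \varepsilon_s (x-y) \leq q_s \varepsilon_s^2/m.
\]
This is \eqref{eqn:gaps} with $K_j = C_j/m$ and $M_j = C_j^2/m$.
\end{proof}

The proof of the main theorem is now complete. The rest of the paper examines assumption (C) and the sharpness of \eqref{eqn:gaps}.

\subsection{Dimensioning under strict concavity}
\label{sec:concave}

A strictly concave function, such as $-\gamma^4$, need not satisfy (C). The next result covers strict concavity in its literal sense.

\begin{corollary}
\label{cor:concave}
Assume \textup{(A)} and \textup{(B)}, and let $R_0$ be strictly concave with maximizer $\gamma_0$ in the interior of $\Gamma$.
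\begin{enumerate}
\item[\textup{(a)}] For all sufficiently large $s$,
\[
0 \leq R_s(\gopt) - R_s(\gamma_{j,s}) \leq \frac{q_s C_j(\gamma_r-\gamma_l)}{s^{(j+1)/2}}.
\]
\item[\textup{(b)}] If $R_0''(\gamma_0) < 0$, then the conclusion of Theorem~\ref{thm:gaps} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is the usual comparison of two maximizers, as in \cite{Ran,SBJL}. Keep the notation $x,y$ and put $E_s = R_s/q_s - P_s$. Since $P_s(x) \leq P_s(y)$ and $|E_s'| \leq \varepsilon_s$,
\[
0 \leq \frac{R_s(x)-R_s(y)}{q_s} \leq E_s(x) - E_s(y) \leq \varepsilon_s(\gamma_r-\gamma_l).
\]

For (b), choose $[u,v] \subset \Gamma$ with $u < \gamma_0 < v$ on which $R_0'' < 0$. Strict concavity gives $R_0' \geq R_0'(u) > 0$ on $[\gamma_l,u]$ and $R_0' \leq R_0'(v) < 0$ on $[v,\gamma_r]$. By (A) and (B), both $P_s'$ and $R_s'/q_s$ converge uniformly to $R_0'$, so for large $s$ they have these same signs. All maximizers of $P_s$ and $R_s$ then lie in $[u,v]$, and Theorem~\ref{thm:gaps} applies on that interval.
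\end{proof}

Of the literal statement of \cite[Theorem 1]{SBJL}, this leaves only the bound on $|\gamma_{j,s}-\gopt|$ when $R_0''(\gamma_0) = 0$. We show next that this bound is false in general.

\section{A system with explicit optimality gaps}

We choose the admission policy so that the stationary distribution is Poisson, and build the revenue structure from the classical Charlier polynomials.

\begin{theorem}
\label{thm:example}
Let $j \geq 0$, $\ell \in \{2,4\}$ and $\Gamma = [-1,1]$. There are an admission policy and a revenue structure, both independent of $\gamma$ and satisfying \textup{(i)--(iii)} with $n_s = 0$ and $q_s = 1$, such that for all $s \geq 2$ and $\gamma \in \Gamma$,
\begin{equation}
R_s(\gamma) = -\gamma^{\ell} + \ell\,\delta_s\gamma,
\qquad \delta_s = s^{-(j+1)/2}.
\label{eqn:example}
\end{equation}
The optimality gaps of this system are
\begin{equation}
|\gamma_{j,s}-\gopt| = \delta_s^{1/(\ell-1)},
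\qquad
R_s(\gopt) - R_s(\gamma_{j,s}) = (\ell-1)\,\delta_s^{\ell/(\ell-1)}.
\label{eqn:examplegaps}
\end{equation}
\end{theorem}

\begin{proof}
Take $p_s(n) = s/(s+n+1)$. Then $p_s(0)\cdots p_s(n) = \prod_{i=1}^{n+1}(1+i/s)^{-1}$, so (ii) holds with $f(z) = \e{-z^2/2}$. By \eqref{eqn:balance}, $\pi_s$ is the Poisson distribution with mean $\lambda$. Writing $(k)_i = k(k-1)\cdots(k-i+1)$, define for $d \geq 0$
\[
c_d(k) = s^{-d/2} \sum_{i=0}^{d} \binom{d}{i} (k)_i (-s)^{d-i}
= \frac{\mathrm{d}^d}{\mathrm{d}t^d} \Bigl[ \e{-t\sqrt{s}} \Bigl(1+\frac{t}{\sqrt{s}}\Bigr)^{k} \Bigr]_{t=0}.
\]
The factorial moments of $\pi_s$ are $\lambda^i$, so
\[
\sum_{k \geq 0} c_d(k)\pi_s(k) = s^{-d/2}(\lambda-s)^d = (-\gamma)^d.
\]
Hence $r_s(k) = -c_\ell(k) - \ell\,\delta_s c_1(k)$ yields \eqref{eqn:example}.

If $(k-s)/\sqrt{s} \to z$, the function in square brackets converges to $\e{zt-t^2/2}$, uniformly for complex $|t| \leq 1$. Its derivatives at $t = 0$ therefore converge too. This gives (iii), with $r(z) = 1-z^2$ for $\ell = 2$ and $r(z) = -z^4+6z^2-3$ for $\ell = 4$.

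Finally, $P_s(\gamma) = -\gamma^\ell$ is maximized at $\gamma_{j,s} = 0$, while \eqref{eqn:example} is maximized at $\gopt = \delta_s^{1/(\ell-1)} \in (0,1)$. Substitution gives \eqref{eqn:examplegaps}.
\end{proof}

For $\ell = 2$, assumptions (A)--(C) hold and the gaps are exactly $s^{-(j+1)/2}$ and $s^{-(j+1)}$. Neither exponent in Theorem~\ref{thm:gaps} can thus be improved, for any $j$.

For $\ell = 4$, the expansions of $R_s$ and $R_s'$ terminate and have polynomial coefficients, $R_0(\gamma) = -\gamma^4$ is strictly concave, and $\gamma_0$ and $\gopt$ are unique and interior. Moreover, $\int_0^\infty f(z)\e{-\gamma z}\,\mathrm{d}z$ is finite for every $\gamma$ and diverges as $\gamma \to -\infty$, which is the remaining condition listed in \cite[\S3]{SBJL}. Nevertheless $|\gamma_{j,s}-\gopt| = s^{-(j+1)/6}$. The strict concavity in \cite[Theorem 1]{SBJL} must therefore be read as a condition on the second derivative, as it is in the proof given there.

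\end{document}
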